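# Betti Numbers and Existence of Solutions to Generalized Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two vector quasi-equilibrium problems of Li, Teo, Yang and Wu are studied on a compact convex subset of a locally convex space, with a continuous convex-valued constraint mapping and semi-continuous remaining data. Their convexity conditions on the auxiliary variable, or multiplier, are replaced by a uniform bound on the mod $p$ Betti numbers of the sets of admissible multipliers. If the bound vanishes in all but finitely many degrees and a diagonal quasi-convexity condition holds, there is a solution using at most $\kappa$ multipliers, where $\kappa$ is explicit and depends only on the bound and on $p$. The case $\kappa=1$ contains both of their existence theorems. For continuous data and acyclic multiplier sets, such a bound on the best replies gives an ordinary solution, with convexity tested on only $\kappa$ points. Examples show that $\kappa$ is optimal in several cases.

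**Key words:** generalized vector quasi-equilibrium problem, Betti number, symmetric join, coincidence theorem

## 1. Introduction

In what follows, $X$ is a real Hausdorff locally convex space, $V$ is a real Hausdorff topological vector space, $E\subseteq X$ is nonempty, compact and convex, and $D$ is a compact Hausdorff space. For $x\in E$, $C(x)\neq V$ is a closed convex cone with nonempty interior. The mappings $K:E\to2^E$, $Q:E\to2^D$ and $F:E\times D\times E\to2^V$ have nonempty values, and $\tilde K=\{x\in E\mid x\in K(x)\}$.

We look for $\bar x\in\tilde K$ and a *multiplier* $\bar z\in Q(\bar x)$ satisfying

$$\text{(GVQEP1)}\qquad F(\bar x,\bar z,y)\subseteq V\setminus-\operatorname{int}C(\bar x),\quad\forall y\in K(\bar x),$$

or

$$\text{(GVQEP2)}\qquad F(\bar x,\bar z,y)\subseteq-C(\bar x),\quad\forall y\in K(\bar x).$$

The points at which these inclusions fail form the sets

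$$P_1(x,z)=\{y\in E\mid F(x,z,y)\cap-\operatorname{int}C(x)\ne\emptyset\},\qquad P_2(x,z)=\{y\in E\mid F(x,z,y)\not\subseteq-C(x)\}.$$

The *admissible multipliers* are the elements of

$$S_i(x)=\{z\in Q(x)\mid x\notin P_i(x,z)\},\qquad i=1,2.$$

A *solution of order $k$* of (GVQEP$i$) consists of $\bar x\in\tilde K$ and $z_1,\dots,z_k\in Q(\bar x)$, not necessarily distinct, such that

$$K(\bar x)\cap P_i(\bar x,z_1)\cap\dots\cap P_i(\bar x,z_k)=\emptyset .$$

Thus each $y\in K(\bar x)$ satisfies the required inclusion with one of $k$ fixed multipliers. Solutions of order one are the ordinary solutions.

Li, Teo, Yang and Wu [11, Theorems 4.1 and 4.2] solved both problems by nonlinear scalarization and a minimax theorem. They assumed that $Q(x)$ is convex, that $F$ is properly quasi-concave or properly quasi-convex in $z$, and that a further convexity condition holds in $y$. The condition in $z$ excludes even the linear mapping $z\mapsto(z,-z)$ when $C(x)=\mathbb R^2_+$.

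In Ref. [15], Sach and Tuan treated such inclusions in a common framework. In Refs. [4, 13], the continuity requirements for related problems were relaxed. Convexity has been weakened in two main ways. One is the condition $x\notin\operatorname{co}P_i(x,z)$, which goes back to Shafer and Sonnenschein [17] and Zhou and Chen [19]. The other is acyclicity, which rests on the theorem of Eilenberg and Montgomery [8] and is used for vector quasi-equilibria in Ref. [14]. We know of no existence theorem for these problems that replaces acyclicity by general bounds on Betti numbers.

In this paper, such a bound $b=(b_0,b_1,\dots)$, with finitely many nonzero terms, determines a number $\kappa$ independent of all dimensions. With coefficients mod $2$, it satisfies $\kappa\le2^{b_0+b_1+\cdots}$. We keep $K$ continuous with compact convex values and prove two kinds of results.

First, suppose that the data are semi-continuous, that the condition of Refs. [17, 19] holds, and that the sets $S_i(x)$ are nonempty and obey the bound. Then a solution of order $\kappa$ exists. For $b=0$ this contains the theorems of Ref. [11]. For $b\ne0$ the conclusion is weaker than ordinary solvability, which can then fail.

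Second, suppose that the data are continuous, that the sets $S_i(x)$ are acyclic, and that the best replies in $y$ obey the bound. Then an ordinary solution exists as soon as the condition of Refs. [17, 19] holds for convex combinations of $\kappa$ points.

Section 2 collects definitions and topological tools. Section 3 proves a theorem on symmetric joins and a coincidence theorem. Section 4 contains the existence results and the examples.

## 2. Preliminary Results

All compact spaces are Hausdorff. We fix a prime $p$ and put $\mathbb F=\mathbb Z/p$. Čech cohomology with coefficients in $\mathbb F$ is denoted by $H^*$, and its reduced version by $\tilde H^*$. We write $\operatorname{co}_kA$ for the set of convex combinations of at most $k$ points of $A$.

DEFINITION 2.1. *Let $b=(b_0,b_1,\dots)$ be a sequence of nonnegative integers with finitely many nonzero terms. A compact space $A$ is of type $b$ if $A\neq\emptyset$ and $\dim\tilde H^n(A)\le b_n$ for all $n\ge0$. It is acyclic if it is of type $0$. For $n\ge1$, let $q_n$ be the least of the numbers $1,p,p^2,\dots$ that exceeds $b_n$, and set*

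$$\kappa=\kappa(b)=(b_0+1)\prod_{n\ge1}q_n .$$

DEFINITION 2.2. *A continuous map $\rho:J\to B$ of compact spaces is faithful if, for every continuous map from a compact space $B'$ to $B$ and every closed $A\subseteq B'$, the projection $\rho':B'\times_BJ\to B'$ induces an injection*

$$H^*(B',A)\to H^*(B'\times_BJ,\ \rho'^{-1}(A)).$$

Faithful maps are surjective, and a composite of faithful maps is faithful.

DEFINITION 2.3 ([5, 11]). *Choose $e(x)\in\operatorname{int}C(x)$ and let $\xi_e(x,v)=\inf\{t\in\mathbb R\mid v\in te(x)-C(x)\}$. When $F$ has compact values, set*

$$\phi_1(x,z,y)=\min_{v\in F(x,z,y)}\xi_e(x,v),\qquad \phi_2(x,z,y)=-\max_{v\in F(x,z,y)}\xi_e(x,v).$$

The function $\xi_e(x,\cdot)$ is continuous. It is negative exactly on $-\operatorname{int}C(x)$ and nonpositive exactly on $-C(x)$. Hence $P_i(x,z)=\{y\mid\phi_i(x,z,y)<0\}$.

THEOREM 2.1 (see [10, 18]). *The following hold for compact spaces and continuous maps.*

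(i) *$H^*(A\cup A',A')\cong H^*(A,A\cap A')$ for closed subsets $A,A'$.*

(ii) *The cohomology of a directed intersection of compact pairs is the direct limit of their cohomologies.*

(iii) *A map $\pi:Z\to B$ with acyclic fibres induces isomorphisms $H^*(B,A)\cong H^*(Z,\pi^{-1}(A))$ for all closed $A\subseteq B$. In particular, it is faithful.*

(iv) *$H^*(B,A)=H_c^*(B\setminus A;\mathbb F)$. For any $\pi:Z\to B$ and any sheaf $\mathcal F$ on $Z$, the derived direct image $R\pi_*\mathcal F$ commutes with base change. Its cohomology stalks are $H^*(\pi^{-1}(s);\mathcal F)$, $s\in B$.*

THEOREM 2.2 ([7], in dual form). *Cosimplicial objects of an abelian category are equivalent to cochain complexes in nonnegative degrees, and homotopic maps correspond under this equivalence. Any functor applied degreewise preserves cosimplicial homotopies. The diagonal of a bicosimplicial object corresponds, up to homotopy equivalence, to its total complex.*

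The next two lemmas are of a classical kind; compare Dold [6] for the second. We prove them in the form needed here.

LEMMA 2.1. *Let $U$ be an $n$-dimensional closed ball or simplex, let $R$ be compact, and let $f,g:R\to U$ be continuous and nowhere equal. Then $f^*:H^n(U,\partial U)\to H^n(R,f^{-1}(\partial U))$ is zero.*

*Proof.* If $n=0$, then $R$ is empty. Otherwise we may take $U$ to be a Euclidean ball. Let $h(w)$ be the last point of $U$ on the ray from $g(w)$ through $f(w)$. The map $h$ is continuous, takes values in $\partial U$, and equals $f$ on $f^{-1}(\partial U)$. The linear homotopy gives $f^*=h^*=0$. □

LEMMA 2.2. *Let $\Delta$ be a $d$-simplex, and let $\Phi:\Delta\times E\to2^E$ have closed graph and nonempty convex values. Put*

$$B=\{(\lambda,x)\mid x\in\Phi(\lambda,x)\},\qquad A=B\cap(\partial\Delta\times E).$$

*Then the projection induces a nonzero map $H^d(\Delta,\partial\Delta)\to H^d(B,A)$.*

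*Proof.* Suppose that a generator $\omega$ maps to zero. By Theorem 2.1(ii), its pullback vanishes on $(M,M\cap(\partial\Delta\times E))$ for some closed neighbourhood $M$ of $B$ in $\Delta\times E$. By compactness and the Hahn–Banach theorem, there is a continuous linear map $L:X\to\mathbb R^n$ such that

$$Lx\ne Ly\quad\text{whenever }(\lambda,x)\notin\operatorname{int}M\text{ and }y\in\Phi(\lambda,x).\tag{1}$$

Let $U$ be a closed ball containing $L(E)$, and let $r:U\to L(E)$ be the nearest point map. Consider the compact set

$$R=\{(\lambda,u,x,y)\in\Delta\times U\times E\times E\mid Lx=r(u),\ y\in\Phi(\lambda,x)\}.$$

Let $R_1$ and $R_2$ be its subsets defined by $\lambda\in\partial\Delta$ and $u\in\partial U$, respectively. Let $a_1\in H^d(R,R_1)$ and $a_2\in H^n(R,R_2)$ be the pullbacks of $\omega$ and of a generator of $H^n(U,\partial U)$. The projection $R\to\Delta\times U$ is a composite of two maps with nonempty convex fibres, namely forgetting $y$ and then $x$. Theorem 2.1(iii) therefore gives $a_1\smile a_2\ne0$.

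Now cover $R$ by the closed sets $R'$, where $(\lambda,x)\in M$, and $R''$, where $(\lambda,x)\notin\operatorname{int}M$. The class $a_1$ vanishes on $(R',R'\cap R_1)$, so it lifts to $H^d(R,R_1\cup R')$. On $R''$ we have $u\neq Ly$, since equality would give $Lx=r(u)=Ly$, contrary to (1). By Lemma 2.1, $a_2$ lifts to $H^n(R,R_2\cup R'')$. Hence $a_1\smile a_2$ comes from $H^{d+n}(R,R)=0$, a contradiction. □

## 3. Symmetric Joins for Set-Valued Mappings

In this section, a map with fibres of type $b$ is turned into a faithful map by taking $\kappa$ weighted points in each fibre.

DEFINITION 3.1. *Let $G\to B$ be a continuous surjection of compact spaces, with fibres $G_s$. Let $Y$ be obtained from $[0,1]\times G$ by collapsing each set $\{0\}\times G_s$ to a point. The first coordinate is called the height. Put*

$$Y_k=(Y\times_B\dots\times_BY)/\mathfrak S_k ,$$

*where the symmetric group permutes the $k$ factors. The symmetric join $J_k(G)\subseteq Y_k$ consists of the unordered tuples having an entry of height one.*

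These are compact spaces over $B$, and their construction commutes with base change. We identify $G$ with the part of $Y$ of height one. We identify $B$ with the part of $Y$, or of $Y_k$, where all heights are zero.

For an $\mathbb F$-vector space $M$, let $\Gamma^kM=(M^{\otimes k})^{\mathfrak S_k}$, $k\geq1$. This functor commutes with filtered direct limits. After sheafification it therefore acts on sheaves on $B$ and commutes with taking stalks.

Let $\mathcal D$ be the full subcategory of the derived category of sheaves of $\mathbb F$-vector spaces on $B$ whose objects have no cohomology in negative degrees. By truncation and Theorem 2.2, $\mathcal D$ is obtained from cosimplicial sheaves by inverting quasi-isomorphisms. A quasi-isomorphism is a homotopy equivalence on each stalk, so it is preserved when $\Gamma^k$ is applied degreewise. Thus each $\Gamma^k$ defines a functor $\mathcal D\to\mathcal D$. Natural transformations between these functors on vector spaces, or between their composites, pass to $\mathcal D$. Note that $\Gamma^k0=0$ and $\Gamma^k\mathbb F_B=\mathbb F_B$ for the constant sheaf $\mathbb F_B$.

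LEMMA 3.1. *Let $N\in\mathcal D$ have cohomology sheaves $\mathcal H^n$. Assume that $\mathcal H^0=0$ and that every stalk of $\mathcal H^{n+1}$ has dimension at most $b_n$, for $n\ge0$. Then $\Gamma^\kappa(\varepsilon)=0$ for every morphism $\varepsilon:N\to\mathbb F_B$.*

*Proof.* For a cosimplicial sheaf $M$ and a finite pointed simplicial set $\Sigma$, let $M^\Sigma$ be the cosimplicial sheaf whose term of degree $j$ consists of the pointed maps $\Sigma_j\to M^j$. For the sphere $S^n=\Delta[n]/\partial\Delta[n]$, Theorem 2.2 gives $M^{S^n}\cong M[-n]$.

(1) *If all stalks of a sheaf $\mathcal H$ have dimension less than $r$, then $\Gamma^r(\mathcal H[-1])\cong0$.*

It suffices to consider one stalk $H$. The object $H[-1]$ is represented by $H^{S^1}$, whose term of degree $j$ is $H^{\oplus j}$. The dual of $\Gamma^r(H^{\oplus j})$ is the part of polynomial degree $r$ in $(\operatorname{Sym}H^*)^{\otimes j}$. With their face maps, these spaces form the degree $r$ part of the bar complex computing $\operatorname{Tor}^{\operatorname{Sym}H^*}(\mathbb F,\mathbb F)$. By the Koszul resolution, this part has homology $\Lambda^rH^*=0$.

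(2) *For powers $q$ of $p$, there are natural linear maps $\nu_q:\Gamma^qM\to M$, equal to the identity for $M=\mathbb F$, such that*

$$\nu_{qr}=\nu_q\circ\Gamma^q(\nu_r)\circ\iota\tag{2}$$

*whenever $r$ is also a power of $p$. Here $\iota:\Gamma^{qr}M\to\Gamma^q\Gamma^rM$ is the inclusion.*

Choose a basis $(m_a)$ of $M$. For a symmetric tensor $t$ with coefficients $t_{a_1\dots a_q}$, put $\nu_q(t)=\sum_at_{a\dots a}m_a$. Under cyclic permutation, each nonconstant index tuple has an orbit of size divisible by $p$. Also, $c^q=c$ in $\mathbb F$. Therefore

$$\ell(\nu_q(t))=\ell^{\otimes q}(t),\qquad\forall\ell\in M^*.$$

This identity characterizes $\nu_q$ without a basis. It gives both naturality and (2).

(3) *If $q$ is a power of $p$ and all stalks of $\mathcal H$ have dimension less than $q$, then $\nu_q$ is zero on $\mathcal H[-n-1]$ for every $n\ge1$.*

Let $M$ represent $\mathcal H[-1]$. Applying $\Gamma^q$ to evaluation at each simplex of $S^n$ gives a cosimplicial map

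$$\Gamma^q(M^{S^n})\to(\Gamma^qM)^{S^n}.$$

By naturality, $\nu_q:\Gamma^q(M^{S^n})\to M^{S^n}$ factors through this map. Its target is zero in $\mathcal D$ by step (1).

(4) *For $q=\prod_{n\ge1}q_n$, the morphism $\nu_q:\Gamma^qN\to N$ factors through $\tau_{\le1}N\cong\mathcal H^1[-1]$.*

Suppose that $n\ge1$ and that $\nu_r$ on $N$ is a composite

$$\Gamma^rN\xrightarrow{\ f\ }\tau_{\le n+1}N\xrightarrow{\ g\ }N,$$

where $g$ is the canonical morphism. This holds with $r=1$ for large $n$. By (2) and naturality,

$$\nu_{q_nr}=g\circ\nu_{q_n}\circ\Gamma^{q_n}(f)\circ\iota ,$$

where $\nu_{q_n}$ is taken on $\tau_{\le n+1}N$. By naturality and step (3), the composite of this $\nu_{q_n}$ with $\tau_{\le n+1}N\to\mathcal H^{n+1}[-n-1]$ is zero. The truncation triangle shows that it factors through $\tau_{\le n}N$. Hence so does $\nu_{q_nr}$, and descending induction proves the claim.

Finally, $\Gamma^q(\varepsilon)=\varepsilon\circ\nu_q$ factors through $\mathcal H^1[-1]$. Put $c=b_0+1$. By step (1), $\Gamma^c\Gamma^q(\varepsilon)$ factors through zero. The natural inclusion $\Gamma^{cq}\to\Gamma^c\Gamma^q$ is an isomorphism on $\mathbb F_B$, so $\Gamma^{cq}(\varepsilon)=0$. Since $cq=\kappa$, the lemma follows. □

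THEOREM 3.1. *If $G\to B$ is a continuous map of compact spaces whose fibres are all of type $b$, then $J_\kappa(G)\to B$ is faithful.*

*Proof.* (1) We first describe a cochain model. Let $\pi:Z\to B$ be a compact space over $B$, let $Z^0\subseteq Z$ be closed, and let $\mathcal F=\mathbb F_{Z\setminus Z^0}$ be the constant sheaf extended by zero. Let $a:T_\bullet\to Z$ be an augmented simplicial space whose terms are Stone spaces, that is, compact and totally disconnected. Put

$$\mathcal N(T,Z^0)^j=\pi_*a_{j*}a_j^*\mathcal F .$$

Its stalk at $s$ consists of the locally constant functions on the fibre of $T_j$ over $s$ that vanish at the points over $Z^0$.

Sheaves on Stone spaces have no higher cohomology. Theorem 2.1(iv), applied to $a_j$ and $\pi a_j$, shows that $a_{j*}a_j^*\mathcal F$ is $\pi_*$-acyclic. The augmentation therefore gives a morphism

$$\theta:R\pi_*\mathcal F\to\mathcal N(T,Z^0),$$

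compatible with restriction to closed subspaces of $Z$.

Suppose that $T_0\to Z$ is onto and that $T_j$ is its $(j+1)$-fold fibre power. Then $\theta$ is an isomorphism. Indeed, the stalk of $a_{\bullet*}a_\bullet^*\mathcal F$ is zero at points of $Z^0$. At any other point it is the complex of locally constant functions on the powers of a nonempty space. Inserting a fixed point as first argument shows that this complex resolves $\mathbb F$.

(2) Choose a Stone space mapping onto $Y$, for instance the Stone–Čech compactification of $Y$ made discrete. Let $T_\bullet$ consist of its fibre powers over $Y$. Put

$$N=\mathcal N(T,G),\qquad N'=\mathcal N(T|_B,\emptyset),$$

where $T|_B$ is the part of height zero. By step (1), $N'\cong\mathbb F_B$, so restriction defines $\varepsilon:N\to\mathbb F_B$. Since $Y_s$ is the cone over $G_s$, we have $\mathcal H^0(N)=0$ and

$$\mathcal H^{n+1}(N)_s=H^{n+1}(Y_s,G_s)\cong\tilde H^n(G_s).$$

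Lemma 3.1 gives $\Gamma^\kappa(\varepsilon)=0$.

(3) The spaces $T'_j=(T_j\times_B\dots\times_BT_j)/\mathfrak S_\kappa$ form a simplicial Stone space over $Y_\kappa$. Multiplication of functions identifies

$$\Gamma^\kappa N=\mathcal N(T',J_\kappa(G)).$$

This can be checked on stalks. If $O$ is open in a Stone space, the compactly supported locally constant functions on $O^\kappa$ form the $\kappa$th tensor power of those on $O$. Symmetric tensors then correspond to functions on $O^\kappa/\mathfrak S_\kappa$. Here $O$ is the part of a fibre of $T_j$ of height less than one.

In the same way, the part of $T'$ over $B\subseteq Y_\kappa$ gives $\Gamma^\kappa N'$. For this part, $\theta$ is the inclusion of the constants. It is obtained by applying $\Gamma^\kappa$ to $\mathbb F_B\to N'$, so it is a quasi-isomorphism. Writing now $\pi:Y_\kappa\to B$, we conclude that the restriction morphism

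$$R\pi_*\mathbb F_{Y_\kappa\setminus J_\kappa(G)}\to\mathbb F_B$$

equals $\Gamma^\kappa(\varepsilon)\circ\theta=0$. For closed $A\subseteq B$, take cohomology with compact supports on $B\setminus A$. It follows that the restriction

$$H^*(Y_\kappa,\ J_\kappa(G)\cup\pi^{-1}(A))\to H^*(B,A)\tag{3}$$

is zero.

(4) Let $\alpha\in H^*(B,A)$ have zero pullback to $(J_\kappa(G),J_\kappa(G)\cap\pi^{-1}(A))$. By Theorem 2.1(i) and the exact sequence of a triple, $\pi^*\alpha$ lifts to the left side of (3). The restriction of this lift to $B$ is $\alpha$, so $\alpha=0$. The same argument applies after any base change, because the fibres remain of type $b$. □

We next combine faithful maps with a moving constraint.

THEOREM 3.2. *Let $K$ be continuous with compact convex values, and let $\rho:J\to\tilde K$ be faithful.*

(i) *If $P:J\to2^E$ has open graph in $J\times E$ and $\rho(j)\notin\operatorname{co}(K(\rho(j))\cap P(j))$ for all $j$, then $K(\rho(j))\cap P(j)=\emptyset$ for some $j$.*

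(ii) *If $w:J\to E$ is continuous and $w(j)\in K(\rho(j))$ for all $j$, then $w(j)=\rho(j)$ for some $j$.*

*Proof.* The graph of $K$ is closed, so $\tilde K$ is compact. It is nonempty by Lemma 2.2 with $d=0$, and hence $J\neq\emptyset$.

(i) Suppose that all the intersections are nonempty. For $j\in J$, choose $y\in K(\rho(j))\cap P(j)$. There are an open neighbourhood $O$ of $j$ and a closed convex neighbourhood $M$ of $y$ in $E$ such that $O\times M$ lies in the graph of $P$. By lower semi-continuity, $K(x)$ meets $M$ for all $x$ in an open neighbourhood $U$ of $\rho(j)$ in $E$. Shrink $O$ so that $\rho(O)\subseteq U$.

Select finitely many such triples $(O_r,M_r,U_r)$, $0\le r\le d$, with the $O_r$ covering $J$. A subordinate partition of unity gives a continuous map $\beta:J\to\Delta$ into the standard $d$-simplex. Define

$$K_r(x)=\begin{cases}K(x)\cap M_r,&x\in U_r,\\K(x),&x\notin U_r,\end{cases}\qquad\Phi(\lambda,x)=\sum_{r=0}^d\lambda_rK_r(x).$$

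Since $U_r$ is open, $K_r$ has closed graph. Thus $\Phi$ has closed graph and nonempty convex values, and $\Phi(\lambda,x)\subseteq K(x)$. The set $B$ of Lemma 2.2 is therefore contained in $\Delta\times\tilde K$.

By that lemma and faithfulness, the generator of $H^d(\Delta,\partial\Delta)$ has nonzero pullback under $\lambda:B\times_{\tilde K}J\to\Delta$. Lemma 2.1 yields $(\lambda,x)\in B$ and $j\in J$ with $\rho(j)=x$ and $\lambda=\beta(j)$. If $\lambda_r>0$, then $j\in O_r$ and $x\in U_r$, so $K_r(x)\subseteq K(x)\cap P(j)$. Consequently

$$x\in\Phi(\lambda,x)\subseteq\operatorname{co}(K(x)\cap P(j)),$$

a contradiction.

(ii) Otherwise, compactness gives a continuous linear map $L:X\to\mathbb R^n$ with $Lw(j)\ne L\rho(j)$ for all $j$. The mapping

$$P(j)=\{y\in E\mid\langle L(w(j)-\rho(j)),L(y-\rho(j))\rangle>0\}$$

has open graph and convex values. It contains $w(j)$ and omits $\rho(j)$, which contradicts (i). □

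When $G\subseteq B\times E$, there is a continuous *barycentre map* on $J_k(G)$. It sends a tuple with heights $t_r$ and points $(s,y_r)$ to $\sum t_ry_r/\sum t_r$. Applying Theorems 3.1 and 3.2(ii) to this map, with $K\equiv E$, gives a fixed point theorem.

COROLLARY 3.1. *If $\Psi:E\to2^E$ has closed graph and values of type $b$, then $x\in\operatorname{co}_\kappa\Psi(x)$ for some $x\in E$.*

*Remark* 3.1. For $b=0$, Corollary 3.1 is the Eilenberg–Montgomery theorem for compact convex sets. Kallel and Karoui [9] studied symmetric joins of a single space, and Definition 3.1 uses their description by cones. Fibrewise joins occur in Ref. [1], in connection with Carathéodory numbers in $\mathbb R^n$, and fibrewise symmetric joins occur in Ref. [2]. Betti numbers bound Radon numbers in Ref. [12], with bounds that depend on the dimension. The map $\nu_q$ is dual to the Frobenius map, which is known to annihilate the higher homotopy groups of a simplicial commutative $\mathbb F$-algebra (see [3]). Lemma 3.1 needs vanishing in $\mathcal D$, which is stronger than vanishing on cohomology, and this is where the bound $b$ enters.

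## 4. Existence of Solutions for (GVQEP1) and (GVQEP2)

We now apply Theorems 3.1 and 3.2, first to the multipliers and then to the best replies. The prime $p$ and the sequence $b$ of Definition 2.1 do not depend on $x$.

THEOREM 4.1. *Assume the following:*

(i) *$W(\cdot)=V\setminus\operatorname{int}C(\cdot)$ has closed graph;*

(ii) *$K$ is continuous with compact convex values, and $Q$ is upper semi-continuous with closed values;*

(iii) *$F$ is lower semi-continuous on $E\times D\times E$;*

(iv) *$S_1(x)\ne\emptyset$ for every $x\in\tilde K$;*

(v) *$x\notin\operatorname{co}(K(x)\cap P_1(x,z))$ for every $x\in\tilde K$ and $z\in S_1(x)$;*

(vi) *$\dim\tilde H^n(S_1(x))\le b_n$ for every $x\in\tilde K$ and $n\ge0$.*

*Then (GVQEP1) has a solution of order $\kappa(b)$. In particular, it has an ordinary solution if $b=0$.*

*Proof.* (1) The graph of $P_1$ is open. Indeed, let $v\in F(x,z,y)\cap-\operatorname{int}C(x)$. By (i), some open neighbourhood of $v$ lies in $-\operatorname{int}C(x')$ for all $x'$ near $x$. By (iii), this neighbourhood meets $F(x',z',y')$ for all $(x',z',y')$ near $(x,z,y)$.

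(2) It follows that

$$G=\{(x,z)\mid x\in\tilde K,\ z\in S_1(x)\}$$

is compact. By (iv) and (vi), its fibres over $\tilde K$ are of type $b$. Theorem 3.1 shows that $\rho:J=J_\kappa(G)\to\tilde K$ is faithful.

(3) For $j\in J$, let $\Lambda(j)\subseteq S_1(\rho(j))$ consist of the multipliers in the entries of $j$ of height one. This set is nonempty and has at most $\kappa$ points. The graph of $\Lambda$ is compact, being a continuous image of the set of ordered tuples whose first entry has height one. Put

$$P(j)=\bigcap_{z\in\Lambda(j)}P_1(\rho(j),z).$$

The complement of the graph of $P$ is the projection of a compact set, so $P$ has open graph. By (v), $\rho(j)\notin\operatorname{co}(K(\rho(j))\cap P(j))$.

Theorem 3.2(i) gives $j$ with $K(\rho(j))\cap P(j)=\emptyset$. The point $\bar x=\rho(j)$ and the multipliers in $\Lambda(j)$ form the required solution. □

*Remark* 4.1. Theorem 4.1 of Ref. [11] follows from the case $b=0$. There $W$ is upper semi-continuous with closed values, so its graph is closed. The $C(x)$-convexity of $F(x,z,\cdot)$ makes $P_1(x,z)$ convex, which gives (v).

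For (vi), let $x\in\tilde K$ and let $z$ be a convex combination of $z_1,z_2\in S_1(x)$. Proper quasi-concavity at $y=x$ says that each $v\in F(x,z,x)$ belongs to $v'+C(x)$ for some $v'\in F(x,z_1,x)\cup F(x,z_2,x)$. If $v$ were in $-\operatorname{int}C(x)$, then so would be $v'$. Since $Q(x)$ is convex in Ref. [11], $S_1(x)$ is convex and hence acyclic.

The present theorem needs no linear structure on $D$, no continuous selection of $\operatorname{int}C$, and no compactness of the values of $F$.

The corresponding statement for (GVQEP2) is as follows.

THEOREM 4.2. *Assume the following:*

(i) *$C$ has closed graph;*

(ii) *conditions (ii)–(vi) of Theorem 4.1 hold with $P_2,S_2$ in place of $P_1,S_1$.*

*Then (GVQEP2) has a solution of order $\kappa(b)$.*

*Proof.* The set $\{(x,v)\mid v\notin-C(x)\}$ is open. As in step (1) above, lower semi-continuity of $F$ makes the graph of $P_2$ open. Steps (2) and (3) then apply unchanged. □

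*Remark* 4.2. Under the hypotheses of Theorem 4.2 of Ref. [11], $C$ has closed graph and $\phi_2(x,z,\cdot)$ is quasi-convex, so $P_2(x,z)$ is convex. Proper quasi-convexity at $y=x$ makes $S_2(x)$ convex for $x\in\tilde K$. That theorem is therefore also contained in the case $b=0$.

The next result gives an ordinary solution for every $b$. It uses the sets of *best replies*

$$A_i(x,z)=\operatorname*{argmin}_{y\in K(x)}\phi_i(x,z,y),$$

on which the inner extrema in the gap functions of Ref. [11] are attained.

THEOREM 4.3. *Fix $i\in\{1,2\}$ and assume the following:*

(i) *$F$ has compact values and $\phi_i$ is continuous on $E\times D\times E$;*

(ii) *$K$ and $Q$ satisfy condition (ii) of Theorem 4.1;*

(iii) *$S_i(x)$ is nonempty and acyclic for every $x\in\tilde K$;*

(iv) *$A_i(x,z)$ is of type $b$ whenever $x\in\tilde K$, $z\in S_i(x)$ and $K(x)\cap P_i(x,z)\neq\emptyset$;*

(v) *$x\notin\operatorname{co}_{\kappa(b)}(K(x)\cap P_i(x,z))$ for every $x\in\tilde K$ and $z\in S_i(x)$.*

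*Then (GVQEP$i$) has an ordinary solution.*

*Proof.* Suppose that there is no solution. The graph $G$ of $S_i$ over $\tilde K$ is compact, and $G\to\tilde K$ is faithful by (iii). For $(x,z)\in G$, the minimum of $\phi_i(x,z,\cdot)$ on $K(x)$ is negative. Hence $A_i(x,z)$ is of type $b$ and

$$A_i(x,z)\subseteq K(x)\cap P_i(x,z).\tag{4}$$

By continuity of $K$ and $\phi_i$, the graph $G'\subseteq G\times E$ of $A_i$ is compact. Form $J=J_\kappa(G')$ over $G$. By Theorem 3.1, the composite $\rho:J\to G\to\tilde K$ is faithful.

The barycentre map $w$ satisfies $w(j)\in K(\rho(j))$, because $K$ has convex values. Theorem 3.2(ii) now gives $(x,z)\in G$ with $x\in\operatorname{co}_\kappa A_i(x,z)$. Together with (4), this contradicts (v). □

*Remark* 4.3. Let $p=2$, fix $n\geq0$, and suppose that each best reply set in (iv) is acyclic or has the cohomology of the $n$-sphere. Then $\kappa=2$, and (v) holds if $\phi_i(x,z,\cdot)$ is quasi-convex merely on segments through $x$.

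Theorem 4.3 covers problems satisfying neither of the two classical conditions. Let $E$ be a $4$-simplex, let $\gamma$ be a cycle of five edges through its vertices, and let $D$ be a point. Take $K\equiv E$, $C\equiv\mathbb R_+$, $e\equiv1$ and

$$F(x,z,y)=\{\operatorname{dist}(y,\gamma)-\operatorname{dist}(x,\operatorname{co}_2\gamma)\}.$$

All best reply sets equal the circle $\gamma$. A convex combination of two points at distance less than $\delta$ from $\gamma$ is at distance less than $\delta$ from $\operatorname{co}_2\gamma$, so (v) holds. However, the centre $u$ of $E$ is not in $\operatorname{co}_2\gamma$, and hence $u\in\operatorname{co}\gamma\subseteq\operatorname{co}P_1(u,z)$.

For polyhedral cones, Theorem 4.1 also covers ordinary cone-concavity in the multiplier.

COROLLARY 4.1. *Let $D$ lie in a Hausdorff topological vector space, let $F=\{f\}$ be single-valued, and assume conditions (i)–(iv) of Theorem 4.1. Fix $m\geq1$ and suppose that, for every $x\in\tilde K$:*

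(a) *$Q(x)$ is convex and $C(x)=\{v\mid\ell_r(v)\ge0,\ 1\le r\le m\}$, where the nonzero continuous linear functionals $\ell_r$ may depend on $x$;*

(b) *$f(x,z,\cdot)$ is $C(x)$-convex for $z\in Q(x)$, and $f(x,\cdot,y)$ is $C(x)$-concave on $Q(x)$ for $y\in K(x)$.*

*Then (GVQEP1) has a solution of order $m$.*

*Proof.* On $\tilde K$, the mapping $P(x)=\bigcap_{z\in Q(x)}P_1(x,z)$ has open graph and convex values, and $x\notin P(x)$. Apply Theorem 3.2(i) to the identity of $\tilde K$. We obtain $\bar x\in\tilde K$ such that each $y\in K(\bar x)$ satisfies $\ell_r(f(\bar x,z,y))\ge0$ for some $z\in Q(\bar x)$ and some $r$. Here the $\ell_r$ are those of $C(\bar x)$.

Now consider the scalar problem on $K(\bar x)$ with constant constraint set $K(\bar x)$, multiplier set $Q(\bar x)\times\{1,\dots,m\}$, cone $\mathbb R_+$ and function

$$(x,(z,r),y)\mapsto\ell_r(f(\bar x,z,y)).$$

This function is continuous and convex in $y$. Each set of admissible multipliers is a nonempty disjoint union of at most $m$ compact convex sets. Theorem 4.1 with $b=(m-1,0,\dots)$ gives $m$ pairs $(z,r)$. Their first components, together with $\bar x$, form the required solution. □

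The following examples test the number $\kappa$ and the hypotheses.

*Example* 4.1. Let $\Sigma$ be a subcomplex of the standard simplex in $\mathbb R^{d+1}$ containing all its vertices $e_0,\dots,e_d$. Let $u$ be the centre of the simplex, and let $\chi$ be the least number of faces of $\Sigma$ that cover the vertices. Let $E$ be the unit ball of the hyperplane $\sum x_r=0$. Take $K\equiv E$, $D=\Sigma$, $C\equiv\mathbb R_+$ and

$$Q(x)=\{z\in\Sigma\mid z_rx_r\ge0\text{ for all }r\},\qquad F(x,z,y)=\{\langle z,y\rangle\}.$$

Conditions (i)–(v) of Theorem 4.1 hold, and $S_1(x)=Q(x)$ is the subcomplex induced on the vertices $e_r$ with $x_r\ge0$. Fewer than $\chi$ multipliers have a common zero coordinate $r$, and all of them fail at $y=e_r-u$. Hence every solution has order at least $\chi$. Replacing $F$ by $-F$ gives the same conclusion for (GVQEP2).

(a) If $\Sigma$ consists of $d+1$ points, then $b=(d,0,\dots)$ and $\chi=\kappa=d+1$.

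(b) If $p=2$ and $\Sigma$ is the boundary of an $(n+1)$-simplex, the only nonzero bound is $b_n=1$, and $\chi=\kappa=2$.

(c) Let $p=3$ and let $\Sigma$ be the six-vertex projective plane. It is acyclic, and its nonempty proper induced subcomplexes are contractible or homotopy equivalent to a circle. Any two of its triangles meet. Thus $b=(0,1,0,\dots)$ and $\chi=\kappa=3$, so the optimal order really depends on the prime.

(d) If $\Sigma$ is the $n$-skeleton of the simplex, reduced cohomology occurs only in degree $n$, while $\chi\ge(d+1)/(n+1)$. Thus the bound cannot be omitted in any one degree.

(e) If $\Sigma$ is a cycle of five edges, then $\dim H^*(Q(x))\le2$ for every $x$, but $\chi=3$. Thus $\kappa$ cannot be replaced by the largest total Betti number of the sets $S_1(x)$.

The same complexes test Theorem 4.3. Let $1\le l<\chi$ and $\Psi(x)=u-Q(x)\subseteq E$. If $x\in\operatorname{co}_l\Psi(x)$, taking the scalar product with $x$ gives $x=0$. Then $u\in\operatorname{co}_l\Sigma$, which is impossible. Now take a single multiplier, $e\equiv1$ and

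$$F(x,z,y)=\{\operatorname{dist}((x,y),\operatorname{graph}\Psi)-\delta\},\qquad\delta>0.$$

The best reply sets are $\Psi(x)$, and there is no solution. For small $\delta$, compactness gives $x\notin\operatorname{co}_lP_1(x,z)$ for all $x$. So in cases (a)–(c), $\kappa$ cannot be lowered in condition (v) of Theorem 4.3 either.

*Example* 4.2. The order $m$ in Corollary 4.1 is optimal. Let $E=D$ be the standard simplex in $\mathbb R^m$, $m\ge2$. Take $K\equiv E$, $Q\equiv D$, $C\equiv\mathbb R^m_+$ and

$$f_r(x,z,y)=y_r-\tfrac1m-2(1-z_r),\qquad1\le r\le m.$$

The multiplier $e_r$ is admissible whenever $x_r\ge1/m$. Given $m-1$ multipliers, there is an $r$ such that all of them have $z_r\le1/2$. At $y=e_r$, every component of $f$ is then negative for each of these multipliers.

Polyhedrality cannot be omitted. Let $E$ consist of the real $1$-Lipschitz functions of mean zero on the unit circle, with the uniform norm. Let $D$ consist of the probability measures on the circle, with the weak* topology. Take $K\equiv E$, $Q\equiv D$ and

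$$C=\{(w,t)\in\mathbb C\times\mathbb R\mid|w|\le t\},\qquad f(x,z,y)=\Big(\int(1+y(s))\,s\,dz(s),\,-1\Big).$$

This mapping is continuous and affine in each of $z$ and $y$. A point mass at $s$ is admissible when $x(s)\ge0$, and such an $s$ always exists.

Given finitely many multipliers, choose $y\in E$ negative at the locations of those that are point masses. Every other multiplier satisfies $|\int s\,dz|<1$. For small $\delta>0$, we therefore have $f(x,z,\delta y)\in-\operatorname{int}C$ for all the given multipliers. Hence there is no solution of any finite order, although conditions (i)–(v) of Theorem 4.1 hold.

*Remark* 4.4. For independence complexes of graphs, the number $\chi$ in Example 4.1 is the chromatic number. Its relation to Betti numbers is the subject of a conjecture of Kalai and Meshulam, proved by Scott and Seymour [16]. We have shown that $\kappa(b)$ is optimal in cases (a)–(c) of that example, and we do not claim optimality for general $b$.
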